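\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\bm{W}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{U}}
\newcommand{\V}{\bm{V}}
\newcommand{\G}{\bm{G}}
\newcommand{\F}{\bm{F}}
\newcommand{\g}{\bm{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
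\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Model Compression for Neural Networks without an NP-Hard Step:\\
Algorithm, Coercivity-Free Rates, and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NN-BCD is a block coordinate descent algorithm that trains a neural network while compressing it. Li et al.\ proved that it converges to a critical point, with an $\mathcal O(1/K)$ bound on the averaged squared subgradient. Their theorem needs a coercive objective and, for tensor train layers, the exact solution of an NP-hard subproblem at every iteration. We show that the conclusion fails if that subproblem is handled by the usual TT-SVD. We then replace the subproblem by a search over at most $m^2$ lines, which costs $\mathcal O(m^2qD)$ operations for a layer with $D$ weights, $m$ cores and ranks at most $q$, in any tree tensor format. With either this step or the exact one, a bounded sequence of iterates converges, under the Kurdyka-\L{}ojasiewicz property, to a proximally stationary point. This is strictly stronger than criticality, and the limit may be rank deficient. For bounded Lipschitz activations the $\mathcal O(1/K)$ rate holds without coercivity, with an explicit constant that involves neither a bound on the weights nor their singular values. For ReLU, a damped version attains $\mathcal O(K^{-1/2})$ without coercivity. Finally, a stochastic version, whose cost per iteration is independent of the sample size, converges almost surely on coercive problems.
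\end{abstract}

\section{Introduction}\label{sec:intro}

Trained neural networks (NNs) are often too large for the devices on which they must run. Two common remedies restrict the weights to a small nonconvex set. (1) Low-rank approximation stores each weight matrix in a tensor format, most prominently the tensor train (TT) format \citep{oseledets,novikov}. (2) Weight pruning limits the number of nonzero weights.

\citet{li} treat both remedies through one penalized objective and minimize it by NN-BCD, an extension of the block coordinate descent (BCD) method of \citet{zeng}. Their main theorem assumes coercivity and the Kurdyka-\L{}ojasiewicz (K\L) property. It gives convergence of the iterates to a limiting-critical point and an $\mathcal O(1/K)$ bound on the average of the first $K$ squared subgradient norms. For uncompressed networks, \citet{xubaoxing} give rates in terms of the K\L{} exponent, and \citet{akiyama} shows that a different BCD method reaches arbitrarily small loss when the inputs are linearly independent.

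\textbf{Research Gaps.} The theorem of \citet{li} has four limitations. First, each iteration projects exactly onto the set of compressed weights. For TT layers this is NP-hard, already in order three and rank one \citep{hillar}. The standard substitute, TT-SVD, can leave the algorithm at a noncritical point (Section~\ref{sec:examples}). Second, the rate rests on coercivity, which fails in the unregularized models of their experiments. Third, a limiting-critical point can have feasible directions of first-order descent. Fourth, every iteration visits all samples; a stochastic version is left there as future work.

The first and third issues are linked. Near a rank-deficient point, the usual stationarity measures can tend to zero although the limit has descent directions \citep{levin}. Methods that also try rank-reduced candidates have stationary accumulation points, for matrices \citep{olikierabsil} and for Tucker tensors \citep{gao}. A rate, or convergence of the whole sequence, calls for more: an inequality between the decrease achieved and the violation of stationarity that is uniform up to the singular points. We prove such an inequality. The \textbf{main contributions} are the following.
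\begin{itemize}
\item We give a compression step for the TT, Tucker and hierarchical Tucker formats whose cost, for fixed order and rank, is linear in the number of weights, and which is polynomial in all three. Its guarantee is global and does not depend on singular values (Lemma~\ref{lem:step}).
\item We prove that NN-BCD with this step converges as a whole sequence to a proximally stationary point. The original algorithm is covered as a special case (Theorem~\ref{thm:main}).
\item We remove coercivity from the $\mathcal O(1/K)$ rate for bounded activations, and obtain a polynomial iteration bound for all Lipschitz activations (Theorem~\ref{thm:main} and Corollary~\ref{cor:relu}).
\item We prove almost sure convergence of a mini-batch version (Theorem~\ref{thm:batch}).
\end{itemize}
Section~\ref{sec:background} fixes notation and describes the compression formats. Section~\ref{sec:method} presents the algorithm and the results. Section~\ref{sec:examples} contains three exact examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

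\section{Notation and Research Background}\label{sec:background}

Section~\ref{sec:notation} lists our conventions. Sections~\ref{sec:tree} and~\ref{sec:prune} describe the two kinds of compressed layers.

\subsection{Notations}\label{sec:notation}

Matrices and tensors are written in boldface. For these, and for tuples of them, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm. The indicator $\chi_{\cM}$ equals $0$ on $\cM$ and $+\infty$ elsewhere, and $\partial$ is the limiting subdifferential. All projectors are orthogonal, and $\Pi\le\Pi'$ means $\ran\Pi\subset\ran\Pi'$. Operations are counted in exact real arithmetic, with the singular value decomposition (SVD) as a primitive, as is customary for TT-SVD.

\subsection{Tensor Train and Tree-Structured Layers}\label{sec:tree}

Let $\T$ be a tree with $m\ge2$ vertices. Each vertex $v$ has a mode size $d_v\ge1$, and each edge $e$ has a rank bound $q_e\ge1$. For a vertex set $A$ put $\HH_A=\bigotimes_{v\in A}\R^{d_v}$. The full product $\HH$ has dimension $D=\prod_vd_v$, and we identify a weight matrix having $D$ entries with an element of $\HH$. The flattening $\Z^{(A)}$ of $\Z\in\HH$ is the matrix whose rows are indexed by the modes in $A$ and whose columns are indexed by the other modes.

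Deleting an edge $e$ splits the vertices into two \emph{branches} $A$ and $A^c$. The compressed weights form the closed set
\begin{equation}\label{eq:variety}
\cM=\{\Z\in\HH:\ \rank\Z^{(A)}\le q_e\text{ for every edge $e$ and each branch $A$ of $e$}\}.
\end{equation}
A path gives the tensors with TT-ranks at most $(q_e)$ \citep{oseledets}. A star with $d_v=1$ at its center gives the Tucker format, and a binary tree with $d_v=1$ at its inner vertices gives the hierarchical Tucker format. We write $q=\max_eq_e$.

\subsection{Weight Pruning}\label{sec:prune}

For pruning, $\cM$ is the set of matrices with at most a given number of nonzero entries. Alternatively, one adds an $\ell_0$ or $\ell_1$ penalty. In these cases thresholding solves the compression subproblem exactly, and we keep that update.

\section{Methodology}\label{sec:method}

We recall the objective in Section~\ref{sec:formulation}, give the algorithm in Section~\ref{sec:algorithm}, and state its guarantees in Section~\ref{sec:convergence}.

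\subsection{Problem Formulation}\label{sec:formulation}

Consider $n$ samples $(\bm X,\bm Y)$ and a network with $N$ layers of widths $n_1,\dots,n_N$. Layer $i$ has a weight $\W_i$, a compressed weight $\Z_i\in\cM_i$, a pre-activation $\U_i$ and a state $\V_i$. The activation $\sigma_i$ acts entrywise, $\sigma_N$ is the identity, and $\V_0=\bm X$. With $\cP=(\W_i,\Z_i,\U_i,\V_i)_{i=1}^N$, the objective of \citet{li} is
\begin{equation}\label{eq:L}
\cL(\cP)=\sum_{i=1}^N\Big[f_i(\V_i)+h_i(\Z_i)+\frac\rho2\|\U_i-\W_i\V_{i-1}\|^2+\frac\gamma2\|\V_i-\sigma_i(\U_i)\|^2+\frac\tau2\|\W_i-\Z_i\|^2\Big].
\end{equation}
Here $h_i=r_i+\chi_{\cM_i}$ with a weight regularizer $r_i$. For $i<N$, $f_i$ is a state regularizer, and $f_N$ is the empirical risk plus a state regularizer. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The functions $f_i$ and $r_i$ are nonnegative and lower semicontinuous, and $f_i$ is convex for $i<N$. The sets $\cM_i$ are closed. The activations are Lipschitz on bounded sets. The parameters $\alpha,\gamma,\rho,\tau$ are positive, and the initial value $\cL_0=\cL(\cP^0)$ is finite.
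\end{assumption}

\subsection{Neural Network BCD Algorithm}\label{sec:algorithm}

Iteration $k$ visits the layers $i=N,\dots,1$ and updates $\V_i,\U_i,\W_i,\Z_i$ in this order. Only the last update differs from that of \citet{li}.

\textbf{Optimization over $\V_i$, $\U_i$ and $\W_i$:} With $\alpha_N=0$ and $\alpha_i=\alpha$ for $i<N$,
\begin{align}
\V_N^k&\in\argmin_{\V}\ f_N(\V)+\tfrac\gamma2\|\V-\U_N^{k-1}\|^2+\tfrac\alpha2\|\V-\V_N^{k-1}\|^2,\label{eq:VN}\\
\V_i^k&=\argmin_{\V}\ f_i(\V)+\tfrac\gamma2\|\V-\sigma_i(\U_i^{k-1})\|^2+\tfrac\rho2\|\U_{i+1}^k-\W_{i+1}^k\V\|^2\quad(i<N),\label{eq:V}\\
\U_i^k&\in\argmin_{\U}\ \tfrac\gamma2\|\V_i^k-\sigma_i(\U)\|^2+\tfrac\rho2\|\U-\W_i^{k-1}\V_{i-1}^{k-1}\|^2+\tfrac{\alpha_i}2\|\U-\U_i^{k-1}\|^2,\label{eq:U}\\
\W_i^k&=\argmin_{\W}\ \tfrac\rho2\|\U_i^k-\W\V_{i-1}^{k-1}\|^2+\tfrac\tau2\|\W-\Z_i^{k-1}\|^2.\label{eq:W}
\end{align}

\textbf{Optimization over $\Z_i$:} Each layer is assigned one of two rules. An \emph{exact layer} uses the original update
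\begin{equation}\label{eq:Zexact}
\Z_i^k\in\argmin_{\Z}\ h_i(\Z)+\tfrac\tau2\|\W_i^k-\Z\|^2+\tfrac\alpha2\|\Z-\Z_i^{k-1}\|^2.
\end{equation}
A layer may instead be a \emph{tree layer} if $\cM_i$ has the form \eqref{eq:variety} and $\nabla r_i$ is Lipschitz, as for $r_i=0$ or weight decay. Let $\beta\ge0$ be a common Lipschitz constant of these gradients, and let $\mu=\tau+\alpha+\beta$. A tree layer uses
\begin{equation}\label{eq:Ztree}
\Z_i^k=\operatorname{Step}(\Z_i^{k-1},\G_i^k),\qquad
\G_i^k=\mu^{-1}\big[\tau(\W_i^k-\Z_i^{k-1})-\nabla r_i(\Z_i^{k-1})\big],
\end{equation}
where $\operatorname{Step}$ is Algorithm~\ref{alg:step}. For $r_i=\frac\beta2\|\cdot\|^2$, problem \eqref{eq:Zexact} is the projection of $\Z_i^{k-1}+\G_i^k$ onto $\cM_i$. Algorithm~\ref{alg:step} projects this point onto a few lines contained in $\cM_i$.

To define the lines, fix $\Z\in\cM$. For a branch $A$, let $S_A\subset\HH_A$ be the column space of $\Z^{(A)}$. If $C$ is a nonempty connected vertex set, the components $B_1,\dots,B_l$ of $\T\setminus C$ are branches. Let $\Pi_C$ be the projector onto
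\[
\HH_C\otimes S_{B_1}\otimes\dots\otimes S_{B_l}.
\]
The \emph{product basis} of this space is formed from the standard bases of the modes in $C$ and orthonormal bases of the $S_{B_j}$. An edge is \emph{inside} $C$ if both its endpoints lie in $C$. Finally, $\nu_e$ is the $q_e$-th largest singular value of the flattening of $\Z$ at $e$, with $\nu_e=0$ if the rank is below $q_e$.

\begin{algorithm}[ht]
\caption{Compression step $\operatorname{Step}(\Z,\G)$ for $\Z\in\cM$ and $\G\in\HH$}\label{alg:step}
\begin{algorithmic}[1]
\State For each vertex $v$, record the line $\Z+\R\,\Pi_{\{v\}}\G$.
\State Start from the forest with the vertices of $\T$ and no edges.
\For{each edge $e$, in order of nondecreasing $\nu_e$}
\State Add $e$ to the forest. Let $C_e$ be its component, with edges $e_1,\dots,e_p$. Set $\Z_{[0]}=\Z$.
\For{$j=1,\dots,p$}
\State Let $\F_j$ be the $q_{e_j}$-th term of an SVD of $\Z_{[j-1]}$ flattened at $e_j$ (zero if there is none).
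\State Set $\Z_{[j]}=\Z_{[j-1]}-\F_j$.
\EndFor
\State Let $\F_{p+1}$ maximize $|\ip{\G}{\F}|$ over the product basis of $\ran\Pi_{C_e}$ (zero if it is empty).
\State Record the lines $\Z_{[j-1]}+\R\F_j$ for $j=1,\dots,p+1$.
\EndFor
\State \textbf{Output:} a point $\Z^+$ of the recorded lines that is nearest to $\Z+\G$.
\end{algorithmic}
\end{algorithm}

A line with zero direction is a single point. One may also compute the TT-SVD of $\Z+\G$ and return it whenever it is nearer to $\Z+\G$. This affects only the operation count below.

\textbf{Mini-batch version:} Suppose that each $f_i$ is a sum of functions of single columns, as the empirical risk is. Given a batch $\cB_k\subset\{1,\dots,n\}$, minimize in \eqref{eq:VN}--\eqref{eq:U} only over the columns in $\cB_k$, and leave the other updates unchanged. Problem \eqref{eq:W} depends on the samples only through $\U_i\V_{i-1}^\top$ and $\V_{i-1}\V_{i-1}^\top$. These can be maintained by low-rank corrections, as in online dictionary learning \citep{mairal}. The cost of an iteration is then independent of $n$, although all states must still be stored. Full batches are used except in Theorem~\ref{thm:batch}.

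\subsection{Convergence Analysis}\label{sec:convergence}

\begin{definition}[Proximal stationarity]
A vector $\g$ is a \emph{proximal subgradient} of $\cL$ at $\bar\cP\in\operatorname{dom}\cL$ if, for some $c\ge0$,
\begin{equation}\label{eq:prox}
\cL(\cP)\ge\cL(\bar\cP)+\ip{\g}{\cP-\bar\cP}-\tfrac c2\|\cP-\bar\cP\|^2
\end{equation}
for all $\cP$ near $\bar\cP$. We write $\g\in\partial_c\cL(\bar\cP)$ if \eqref{eq:prox} holds for all $\cP$. The point $\bar\cP$ is \emph{proximally stationary} if $\bm0$ is a proximal subgradient there.
\end{definition}

Proximal subgradients belong to $\partial\cL(\bar\cP)$. A proximally stationary point is therefore limiting-critical, and it has no direction of first-order descent.

\begin{definition}[K\L{} property]
The function $\cL$ has the \emph{K\L{} property} if each $\bar\cP\in\operatorname{dom}\cL$ has a neighborhood, constants $C,\eta>0$ and an exponent $\theta\in[\frac12,1)$ such that
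\begin{equation}\label{eq:KL}
(\cL(\cP)-\cL(\bar\cP))^\theta\le C\dist(\bm0,\partial\cL(\cP))
\end{equation}
for all $\cP$ in that neighborhood with $0<\cL(\cP)-\cL(\bar\cP)<\eta$.
\end{definition}

The exponent can always be increased, so $\theta\ge\frac12$ is no restriction. The property holds if the $\cM_i$ are semi-algebraic and each of $f_i,r_i,\sigma_i$ is semi-algebraic or everywhere real analytic, because $\cL$ is then globally subanalytic on each ball \citep{bdls}.

The first lemma is the guarantee for Algorithm~\ref{alg:step}. It is proved in Appendix~\ref{app:step}.

\begin{lemma}[Compression Step]\label{lem:step}
For all $\Z\in\cM$ and $\G\in\HH$, the point $\Z^+=\operatorname{Step}(\Z,\G)$ lies in $\cM$, and its gain
$\delta=\ip{\G}{\Z^+-\Z}-\frac12\|\Z^+-\Z\|^2$
is nonnegative. There is a decomposition $\G=\G^{\mathrm r}+\G^{\mathrm n}$ with
\begin{equation}\label{eq:step}
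\|\G^{\mathrm r}\|^2\le6mD\,\delta,\qquad
\ip{\G^{\mathrm n}}{\Z'-\Z}\le\tfrac92m^2\sqrt D\,\|\Z'-\Z\|^2\quad\text{for all }\Z'\in\cM.
\end{equation}
The algorithm records at most $m^2$ lines. It takes $\mathcal O(m^2qD)$ operations and $\mathcal O(m^2)$ SVDs of matrices of order at most $q$.
\end{lemma}

By Young's inequality, \eqref{eq:step} implies
\[
\delta\ \ge\ \max_{\Z'\in\cM}\Big\{\ip{\G}{\Z'-\Z}-\tfrac12\big(3mD+9m^2\sqrt D\big)\|\Z'-\Z\|^2\Big\}.
\]
Thus the gain is at least the optimal value of the NP-hard problem with a polynomially larger quadratic term.

Several ingredients are borrowed. Moving along lines inside a low-rank variety goes back to \citet{schneider}, and such moves are combined with rank reduction by \citet{olikierabsil} and \citet{gao}. \citet{kutschan} describes the tangent cones of TT varieties. Our projector calculus follows \citet{lubich} and \citet{gleis} for paths, and \citet{bauernfeind} for trees. The additional idea here is to split the normal space according to the order of the $\nu_e$. Each piece of $\G$ then either is controlled by one singular value or yields a gain. This is why \eqref{eq:step} survives as $\nu_e\to0$, whereas curvature bounds for the fixed-rank manifold grow like $1/\min_e\nu_e$ \citep{budzinskiy}.

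For the remaining statements, put $\Delta_k=\cL(\cP^{k-1})-\cL(\cP^k)$ and
\begin{gather*}
\lambda=\tfrac12\min\{\alpha,\gamma,\rho,\tau\},\qquad \omega=\alpha+\beta+\gamma+\rho+\tau,\qquad a=\sqrt{2\cL_0/\rho},\\
b=\max 9m^2\sqrt D,\qquad \kappa=\max mD,\qquad \zeta_k=\max_{1\le i<N}\|\V_i^{k-1}\|.
\end{gather*}
The maxima in $b$ and $\kappa$ run over the tree layers, and an empty maximum is zero. Let $\delta_i^k$ be the gain in \eqref{eq:Ztree}, with $\delta_i^k=0$ for exact layers. When $k$ is fixed, we write $\dd\W_i=\W_i^k-\W_i^{k-1}$, and likewise for the other blocks.

\begin{lemma}[Sufficient Decrease Property]\label{lem:decrease}
For every $k\ge1$ we have $\Delta_k\ge\lambda E_k^2$, where
\[
E_k^2=\|\cP^k-\cP^{k-1}\|^2+\sum_{i=1}^N\Big(\|\dd\W_i\,\V_{i-1}^{k-1}\|^2+\|\W_i^k\,\dd\V_{i-1}\|^2+2\delta_i^k\Big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:decrease}. The two products in $E_k$ are discarded in the analysis of \citet{li}. Keeping them removes the size of the weights from the next estimate, which is proved in Appendix~\ref{app:subgradient}.

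\begin{lemma}[Subgradient Bound]\label{lem:subgradient}
For every $k\ge1$ there is a proximal subgradient $\g^k$ of $\cL$ at $\cP^k$ with the following property. Let $I$ be an interval containing the entries of all $\U_i^{k-1}$ and $\U_i^k$, on which every $\sigma_i$ is $\ell$-Lipschitz with $\ell\ge1$. Put $c=\omega(\ell^2+a+b)$. Then
\begin{equation}\label{eq:minorant}
\cL(\cP)\ge\cL(\cP^k)+\ip{\g^k}{\cP-\cP^k}-\tfrac c2\|\cP-\cP^k\|^2
\end{equation}
for every $\cP$ whose blocks $\U_i$ have entries in $I$, and
\begin{equation}\label{eq:gbound}
\|\g^k\|^2\le\frac{6\omega^2}{\lambda}\Big[(\ell^2+a^2+\zeta_k^2)\,\Delta_k+\kappa\,\Delta_{k+1}\Big].
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}[Global Convergence without Exact Projections]\label{thm:main}
Let $\{\cP^k\}$ be generated with any assignment of exact and tree layers, and let $\g^k$ be as in Lemma~\ref{lem:subgradient}.
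\begin{enumerate}
\item The values $\cL(\cP^k)$ decrease to a limit $\cL^*$.

\item Suppose that $\cL$ has the K\L{} property and that $\|\cP^k\|\not\to\infty$. The latter holds if $\cL$ is coercive, or if all $r_i$ are. Then
\[
\sum_{k\ge1}\big(\|\cP^k-\cP^{k-1}\|+\|\g^k\|\big)<\infty,
\]
and $\cP^k$ converges to a proximally stationary point $\cP^*$ with $\cL(\cP^*)=\cL^*$. Let $\theta$ be a K\L{} exponent at $\cP^*$. Both $\cL(\cP^k)-\cL^*$ and $\|\g^k\|^2$ decay geometrically if $\theta=\frac12$, and are $\mathcal O(k^{-1/(2\theta-1)})$ otherwise. In particular, $\|\g^k\|^2=o(1/k)$.

\item Suppose that $\cL$ has the K\L{} property, and let $\bar\cP$ be a global minimizer and $\varepsilon>0$. If $\|\cP^0-\bar\cP\|$ and $\cL_0-\cL(\bar\cP)$ are small enough, then $\cP^k$ converges to a global minimizer within distance $\varepsilon$ of $\bar\cP$.

\item Suppose that the activations are $\ell$-Lipschitz on $\R$, with $\ell\ge1$. Neither coercivity nor the K\L{} property is assumed. Then $\g^k\in\partial_c\cL(\cP^k)$ for all $k$, with $c=\omega(\ell^2+a+b)$, and $\frac1K\sum_{k=1}^K\|\g^k\|^2\to0$. If $\zeta=\sup_k\zeta_k$ is finite, then for every $K\ge1$
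\begin{equation}\label{eq:rate}
\frac1K\sum_{k=1}^K\|\g^k\|^2\le\frac{6\omega^2(\ell^2+a^2+\zeta^2+\kappa)\,\cL_0}{\lambda K}.
\end{equation}
If $|\sigma_i|\le\bar\sigma$ for $i<N$, then $\zeta\le\bar\sigma\sqrt{n\max_in_i}+\sqrt{2\cL_0/\gamma}$.
\end{enumerate}
\end{theorem}

The bound \eqref{eq:rate} is thus unconditional for sigmoid, tanh and clipped ReLU networks. For unbounded activations such as ReLU, a small damping of the states gives a slower unconditional rate for the undamped objective.

\begin{corollary}\label{cor:relu}
Let the activations be $\ell$-Lipschitz on $\R$, with $\ell\ge1$. Put $\cL_0'=\cL_0+\frac12\sum_{i=1}^{N-1}\|\V_i^0\|^2$ and $a'=\sqrt{2\cL_0'/\rho}$. Given $K\ge1$, run the algorithm with $f_i$ replaced by $f_i+\frac1{2\sqrt K}\|\cdot\|^2$ for $i<N$. Then there are $\tilde\g^k\in\partial_{c'}\cL(\cP^k)$, where $\cL$ is the original objective and $c'=\omega(\ell^2+a'+b)+1$, such that
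\[
\frac1K\sum_{k=1}^K\|\tilde\g^k\|^2\le\Big[\frac{12\omega^2}{\lambda}\big(\ell^2+a'^2+2\cL_0'+\kappa\big)+4\Big]\frac{\cL_0'}{\sqrt K}.
\]
\end{corollary}

For the squared loss, ReLU, and no regularizers, the updates \eqref{eq:VN}--\eqref{eq:W} have closed forms \citep{li}, and damping preserves this. For TT or pruned layers, a point satisfying \eqref{eq:prox} globally, with $\|\g\|\le\varepsilon$ and $c$ independent of $\varepsilon$, is therefore reached in time polynomial in the network size, $n$, $\cL_0'$ and $1/\varepsilon$, for fixed $\alpha,\gamma,\rho,\tau$.

For the mini-batch version, let $T_k$ be the least $T$ such that $\cB_{k-T+1},\dots,\cB_k$ cover all samples, with $T_k=\infty$ if there is none.

\begin{theorem}[Stochastic NN-BCD]\label{thm:batch}
Suppose that $\cL$ has the K\L{} property and that the mini-batch iterates are bounded, as they are if $\cL$ or all $r_i$ are coercive. If $T_k=k^{o(1)}$, then $\{\cP^k\}$ has finite length and converges to a proximally stationary point. For large $k$ there are proximal subgradients $\g^k$ at $\cP^k$ with $\sum_k\|\g^k\|<\infty$ and $\|\g^k\|^2=o(1/k)$.

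The condition on $T_k$ holds for random reshuffling. It holds almost surely if, given the past, each sample belongs to $\cB_k$ with probability at least a fixed $\pi>0$.
\end{theorem}

These three results are proved in Appendices~\ref{app:main} and~\ref{app:batch}. When all layers are exact, Theorem~\ref{thm:main} concerns the algorithm of \citet{li} itself, and gives a stronger kind of limit under weaker hypotheses. Statement~3 differs from theirs in asserting convergence to a nearby minimizer. This is necessary, since every global minimizer is a fixed point; if $\bar\cP$ is isolated, the limit is $\bar\cP$.

The passage from our lemmas to finite length and exponent-dependent rates is the K\L{} method of \citet{attouchbolte} and \citet{abrs}, and we claim no novelty for it. \citet{xuyin} apply it to block orders with bounded gaps between updates, whereas independent sampling produces unbounded gaps. For projected gradient methods with exact projections, proximal stationarity of accumulation points is due to \citet{themelis} and \citet{olikierwaldspurger}.

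\section{Examples}\label{sec:examples}

We report no numerical experiments. The following examples can be checked by hand. The first two use one layer with eight weights, viewed as a $2\times2\times2$ tensor with standard basis $\bm e_{ijk}$ and both TT-ranks at most one. We take $\bm X=\bm I$, $f_1(\V)=\frac1n\|\V-\bm Y\|^2$ and $r_1=\frac\beta2\|\cdot\|^2$. Given $\Z\in\cM$ and $\G$, put $\bm\Lambda=\mu\G+\beta\Z$ and
\begin{equation}\label{eq:example}
\W=\Z+\bm\Lambda/\tau,\qquad\U=\W+\bm\Lambda/\rho,\qquad\V=\U+\bm\Lambda/\gamma,\qquad\bm Y=\V+n\bm\Lambda/2.
\end{equation}
The partial gradients of $\cL$ in $\V,\U,\W$ vanish, so \eqref{eq:VN}, \eqref{eq:U} and \eqref{eq:W} leave this point unchanged. The partial gradient of the smooth part of $\cL$ in $\Z$ is $-\mu\G$, and \eqref{eq:Zexact} is the projection of $\Z+\G$ onto $\cM$.

\subsection{TT-SVD Can Stop at a Noncritical Point}

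Take $\Z=\bm e_{111}$ and $\G=\frac12\bm e_{122}+\frac14\bm e_{211}-\frac12\bm e_{222}$. The first flattening of $\Z+\G$ has the orthogonal rows $(1,0,0,\frac12)$ and $(\frac14,0,0,-\frac12)$. TT-SVD keeps the longer first row, and then truncates $\operatorname{diag}(1,\frac12)$ to $\operatorname{diag}(1,0)$. It returns $\Z$, so NN-BCD with TT-SVD never moves.

Near $\Z$ the set $\cM$ is a smooth manifold, $\bm e_{211}$ is tangent to it, and $\ip{\G}{\bm e_{211}}\ne0$. Hence the point is not limiting-critical. This holds for all $\alpha,\gamma,\rho,\tau$, and for $\beta>0$ both $r_1$ and $\cL$ are coercive.

\subsection{Criticality Is Weaker Than Proximal Stationarity}

Take $\beta=0$, $\Z=\bm0$ and $\G=\bm e_{222}$. The tensor $\G$ is normal to $\cM$ at $t\bm e_{111}$ for all $t>0$, so it is a limiting normal at $\bm0$. Thus \eqref{eq:example} is limiting-critical. However, $\bm Y$ is a positive multiple of $\bm e_{222}$, and the segment from this point to $\W=\Z=\U=\V=\bm Y$ is feasible. Along it, $\cL$ is a convex quadratic that falls from a positive value to zero. Its initial slope is negative, so the point is not proximally stationary.

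\subsection{The Factor $D$ in Lemma~\ref{lem:step} Is Necessary}

Take a path with all $d_v=2$ and all $q_e=1$, so that $m=\log_2D$ and $\cM$ consists of the product tensors. Let $\Z=\bm0$, and let $\G$ represent the multilinear form $\operatorname{Re}\prod_v(x_{v,1}+\mathrm i\,x_{v,2})$. Then $\|\G\|^2=D/2$. The form is at most one on unit vectors, so every point of $\cM$ has gain $\delta\le\frac12$.

Since $\cM$ is invariant under scalar multiplication and spans $\HH$, the second inequality in \eqref{eq:step}, with any constant, forces $\G^{\mathrm n}=\bm0$. Hence $\|\G^{\mathrm r}\|^2\ge D\delta$. The first constant in \eqref{eq:step} is therefore optimal here up to the factor $6\log_2D$, whichever point $\Z^+$ is returned.

\section{Conclusion}\label{sec:conclusion}

The convergence guarantee of NN-BCD does not require an NP-hard projection. A search over $m^2$ lines gives convergence of the whole sequence to a proximally stationary point, with full batches or random ones. For bounded activations, the full-batch $\mathcal O(1/K)$ rate does not require coercivity either.

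Like the theorem they extend, our results concern the penalized objective \eqref{eq:L} and do not assert that the limit is a local minimizer. The compression step does not cover the CP format. We have not proved an $\mathcal O(1/K)$ rate for ReLU networks whose states are unbounded.

\appendix
\bigskip
\noindent The appendix has five parts.
\begin{itemize}
\item Appendix~\ref{app:step}: Proof of Lemma~\ref{lem:step}.
\item Appendix~\ref{app:decrease}: Proof of Lemma~\ref{lem:decrease}.
\item Appendix~\ref{app:subgradient}: Proof of Lemma~\ref{lem:subgradient}.
\item Appendix~\ref{app:main}: Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:relu}.
\item Appendix~\ref{app:batch}: Proof of Theorem~\ref{thm:batch}.
\end{itemize}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

For a branch $A$, let $p_A$ be the projector of $\HH_A$ onto $S_A$, and let $Q_A=p_A\otimes\mathrm{Id}$ on $\HH$. Then $Q_A\Z=\Z$. The projectors of disjoint branches commute, and $\Pi_C$ is the product of the $Q_B$ over the components $B$ of $\T\setminus C$. In particular, $\Pi_C\Z=\Z$. If $A\subset B$ are branches, every column of $\Z^{(B)}$ lies in $S_A\otimes\HH_{B\setminus A}$. Hence
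\begin{equation}\label{eq:nested}
A\subset B\quad\Longrightarrow\quad Q_B\le Q_A.
\end{equation}
An edge $e$ that is not inside $C$ has a branch $A$ contained in a component of $\T\setminus C$. Then $\Pi_C\le Q_A$ and $\dim S_A\le q_e$. Therefore
\begin{equation}\label{eq:outside}
\text{every element of $\ran\Pi_C$ obeys the rank bounds at all edges not inside $C$.}
\end{equation}

\subsection*{Feasibility of the lines}

By \eqref{eq:outside}, $\ran\Pi_{\{v\}}\subset\cM$, so the vertex lines lie in $\cM$.

Fix an edge $e$ and write $C=C_e$. Since $\T$ is a tree, $e_1,\dots,e_p$ are all the edges inside $C$. They were added no later than $e$, so $\nu_{e_j}\le\nu_e$. Let $j\le p$ with $\F_j\ne\bm0$, and let $A,A^c$ be the branches of $e_j$. Write $\F_j$ as a multiple of $\bm x\otimes\bm y$, with unit singular vectors $\bm x\in\HH_A$ and $\bm y\in\HH_{A^c}$. For $t\in\R$,
\[
\Z_{[j-1]}+t\F_j=\big((\mathrm{Id}+t\bm x\bm x^\top)\otimes\mathrm{Id}\big)\Z_{[j-1]}
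=\big(\mathrm{Id}\otimes(\mathrm{Id}+t\bm y\bm y^\top)\big)\Z_{[j-1]}.
\]
Let $B$ be a branch contained in $A$ or in $A^c$. One of these two operators acts only on modes outside $B$. Hence $(\Z_{[j-1]}+t\F_j)^{(B)}$ equals $\Z_{[j-1]}^{(B)}$ multiplied on the right by a matrix, which is a projector when $t=-1$. So the column space at $B$ does not grow, and for $t=-1$ no singular value at $B$ increases.

Every edge has such a branch $B$. Every component of $\T\setminus C$ is also such a branch, because $e_j$ is inside $C$. Induction on $j$ now shows that the first $p$ lines lie in $\cM\cap\ran\Pi_C$, that
\begin{equation}\label{eq:small}
\|\F_j\|\le\nu_{e_j}\le\nu_e\qquad(j\le p),
\end{equation}
and that $\Z_{[p]}$ has rank at most $q_{e_j}-1$ at every $e_j$.

Each factor of the product $\F_{p+1}$ lies on one side of $e_j$, so $\F_{p+1}$ has rank at most one there. The last line thus obeys the rank bounds inside $C$. It lies in $\ran\Pi_C$, so it obeys the others by \eqref{eq:outside}. This proves $\Z^+\in\cM$.

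\subsection*{Lower bounds on the gain}

The gain of a point $\Z'$ equals $\frac12\|\G\|^2-\frac12\|\Z+\G-\Z'\|^2$. Hence $\delta$ is at least the gain of every point on a recorded line. The point $\Z+\Pi_{\{v\}}\G$ gives
\begin{equation}\label{eq:vertexgain}
\|\Pi_{\{v\}}\G\|^2\le2\delta,
\end{equation}
and in particular $\delta\ge0$. Call an edge $e$ \emph{active} if $\|\Pi_{C_e}\G\|>9m\sqrt D\,\nu_e$. We claim that
\begin{equation}\label{eq:edgegain}
\|\Pi_{C_e}\G\|^2\le4D\delta\qquad\text{for every active edge }e.
\end{equation}
Let $s$ be the maximum of $|\ip{\G}{\F_j}|/\|\F_j\|$ over the nonzero $\F_j$ with $j\le p+1$. The product basis is orthonormal and has at most $D$ elements, so
\[
s\ge\|\Pi_{C_e}\G\|/\sqrt D>9m\nu_e.
\]
Let $j$ attain the maximum, and let $\bm J$ be the projection of $\G$ onto $\R\F_j$. Then $\|\bm J\|=s$ and $\ip{\G}{\bm J}=s^2$. The point $\Z+\bm J-\sum_{l<j}\F_l$ lies on a recorded line. By \eqref{eq:small}, $\sum_{l<j}\|\F_l\|\le s/9$, and by the choice of $s$, $|\ip{\G}{\F_l}|\le s\|\F_l\|$. Thus
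\[
\delta\ge s^2-\frac{s^2}9-\frac12\Big(\frac{10s}9\Big)^2=\frac{22}{81}s^2\ge\frac{s^2}4,
\]
which proves \eqref{eq:edgegain}.

\subsection*{An orthogonal decomposition of $\HH$}

Let $e$ have branches $A,A^c$. Its insertion merges two components $C'\subset A$ and $C''\subset A^c$ into $C_e$. Each component of $\T\setminus C_e$ lies in $A$ or in $A^c$. Collecting the corresponding factors gives $\Pi_{C_e}=\Pi'\otimes\Pi''$, with projectors $\Pi'$ on $\HH_A$ and $\Pi''$ on $\HH_{A^c}$. By \eqref{eq:nested}, $p_A\le\Pi'$ and $p_{A^c}\le\Pi''$.

The components of $\T\setminus C'$ are $A^c$ and the components of $\T\setminus C_e$ that lie in $A$. So $\Pi_{C'}=\Pi'\otimes p_{A^c}$, and similarly $\Pi_{C''}=p_A\otimes\Pi''$. Consequently
\begin{equation}\label{eq:Gamma}
\Gamma_e:=(\Pi'-p_A)\otimes(\Pi''-p_{A^c})=\Pi_{C_e}-\Pi_{C'}-\Pi_{C''}+Q_AQ_{A^c}
\end{equation}
is a projector, and $\Gamma_e\le\Pi_{C_e}$.

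Choose a root of $\T$, and put $\Theta_v=\Pi_{\{v\}}$ at the root. For any other vertex $v$, let $A,A^c$ be the branches of the edge joining $v$ to its parent, and put $\Theta_v=\Pi_{\{v\}}-Q_AQ_{A^c}$. Every component of $\T\setminus\{v\}$ is contained in $A$ or in $A^c$, so $Q_AQ_{A^c}\le\Pi_{\{v\}}$ by \eqref{eq:nested}. Hence $\Theta_v$ is a projector and $\Theta_v\le\Pi_{\{v\}}$.

Sum \eqref{eq:Gamma} over all edges. The merging starts from the singletons and ends with the whole tree, whose projector is the identity. Each edge joins exactly one vertex to its parent. The sum therefore telescopes to
\begin{equation}\label{eq:identity}
\mathrm{Id}=\sum_v\Theta_v+\sum_e\Gamma_e.
\end{equation}
Projectors that sum to the identity have mutually orthogonal ranges.

\subsection*{The two inequalities}

Let $\G^{\mathrm n}$ be the sum of $\Gamma_e\G$ over the inactive edges, and let $\G^{\mathrm r}=\G-\G^{\mathrm n}$. By \eqref{eq:identity}, \eqref{eq:vertexgain} and \eqref{eq:edgegain},
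\[
\|\G^{\mathrm r}\|^2=\sum_v\|\Theta_v\G\|^2+\sum_{e\text{ active}}\|\Gamma_e\G\|^2\le2m\delta+4(m-1)D\delta\le6mD\delta.
\]
For an inactive edge $e$ with branch $A$, put $\bm J_e=\Gamma_e\G/(9m\sqrt D)$, so that $\|\bm J_e\|\le\nu_e$. By \eqref{eq:Gamma}, the column and row spaces of $\bm J_e^{(A)}$ are orthogonal to those of $\Z^{(A)}$. By the Eckart--Young theorem, $\Z^{(A)}$ is therefore a best approximation of $(\Z+\bm J_e)^{(A)}$ of rank at most $q_e$. This is trivially true also when $\nu_e=0$, since then $\bm J_e=\bm0$. For every $\Z'\in\cM$ it follows that $\|\Z+\bm J_e-\Z'\|^2\ge\|\bm J_e\|^2$, that is,
\[
\ip{\bm J_e}{\Z'-\Z}\le\tfrac12\|\Z'-\Z\|^2.
\]
Summing over fewer than $m$ edges gives the second inequality in \eqref{eq:step}.

\subsection*{Operation count}

The $j$-th inserted edge contributes at most $j+1$ lines. The total is at most $m+\sum_{j=1}^{m-1}(j+1)\le m^2$. Every SVD is applied to a matrix with $D$ entries and rank at most $q$. Two QR factorizations, the first pivoted and stopped at the rank, reduce it to order at most $q$ in $\mathcal O(qD)$ operations. For each of the $2m-1$ sets $C$, the coefficients of $\G$ in the product basis, and the resulting direction, are obtained by $\mathcal O(m)$ contractions of cost $\mathcal O(qD)$. Projection onto a line costs $\mathcal O(D)$. \qed

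\section{Proof of Lemma~\ref{lem:decrease}}\label{app:decrease}

All subproblems have solutions, because their objectives are proper, lower semicontinuous and coercive. Comparing with the previous value of the block shows that \eqref{eq:VN}, \eqref{eq:U} for $i<N$, and \eqref{eq:Zexact} each lower $\cL$ by at least $\alpha/2$ times the squared step.

The objectives in \eqref{eq:V}, \eqref{eq:U} for $i=N$, and \eqref{eq:W} are sums of a convex function and a quadratic. Passing to the minimizer lowers such a sum by at least the second-order part of the quadratic, evaluated at the step. These amounts are, respectively,
\[
\tfrac\gamma2\|\dd\V_i\|^2+\tfrac\rho2\|\W_{i+1}^k\dd\V_i\|^2,\qquad
\tfrac{\gamma+\rho}2\|\dd\U_N\|^2,\qquad
\tfrac\tau2\|\dd\W_i\|^2+\tfrac\rho2\|\dd\W_i\V_{i-1}^{k-1}\|^2.
\]
For a tree layer, $\Z_i^k\in\cM_i$ by Lemma~\ref{lem:step}. The gradient of $r_i+\frac\tau2\|\W_i^k-\cdot\|^2$ is $(\mu-\alpha)$-Lipschitz and equals $-\mu\G_i^k$ at $\Z_i^{k-1}$. So \eqref{eq:Ztree} lowers $\cL$ by at least
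\[
\mu\ip{\G_i^k}{\dd\Z_i}-\tfrac{\mu-\alpha}2\|\dd\Z_i\|^2=\mu\delta_i^k+\tfrac\alpha2\|\dd\Z_i\|^2.
\]
Add these bounds, using $\dd\V_0=\bm0$ and $\mu\ge2\lambda$. \qed

\section{Proof of Lemma~\ref{lem:subgradient}}\label{app:subgradient}

We bound each term of \eqref{eq:L} from below, so no sum rule for subdifferentials is needed. Hats denote differences from $\cP^k$, as in $\hat\W_i=\W_i-\W_i^k$. Put $\bm R_i=\U_i^k-\W_i^k\V_{i-1}^k$. Since all terms of $\cL$ are nonnegative and $\cL(\cP^k)\le\cL_0$, we have $\|\bm R_i\|\le a$.

\subsection*{The coupling terms}

Put $\psi_i(\U)=\frac\gamma2\|\V_i^k-\sigma_i(\U)\|^2$. Then
\begin{align*}
\tfrac\rho2\|\U_i-\W_i\V_{i-1}\|^2&\ge\tfrac\rho2\|\bm R_i\|^2+\rho\ip{\bm R_i}{\hat\U_i-\hat\W_i\V_{i-1}^k-\W_i^k\hat\V_{i-1}}-\tfrac{\rho a}2\big(\|\hat\W_i\|^2+\|\hat\V_{i-1}\|^2\big),\\
\tfrac\gamma2\|\V_i-\sigma_i(\U_i)\|^2&\ge\psi_i(\U_i)+\gamma\ip{\V_i^k-\sigma_i(\U_i^k)}{\hat\V_i}-\tfrac{\gamma\ell^2}2\|\hat\U_i\|^2,\\
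\tfrac\tau2\|\W_i-\Z_i\|^2&\ge\tfrac\tau2\|\W_i^k-\Z_i^k\|^2+\tau\ip{\W_i^k-\Z_i^k}{\hat\W_i-\hat\Z_i}.
\end{align*}
The first and third lines use convexity of the squared norm, and the first also uses $|\ip{\bm R_i}{\hat\W_i\hat\V_{i-1}}|\le a\|\hat\W_i\|\|\hat\V_{i-1}\|$. For the second, expand in $\hat\V_i$ and use $\frac12\|\hat\V_i\|^2-\ip{\bm J}{\hat\V_i}\ge-\frac12\|\bm J\|^2$ with $\bm J=\sigma_i(\U_i)-\sigma_i(\U_i^k)$.

\subsection*{The single-block terms}

Say that $\phi$ has slope $\bm\xi$ and modulus $c_0$ at $\bar{\bm x}$ if
\[
\phi(\bm x)\ge\phi(\bar{\bm x})+\ip{\bm\xi}{\bm x-\bar{\bm x}}-\tfrac{c_0}2\|\bm x-\bar{\bm x}\|^2\qquad\text{for all }\bm x.
\]
If $\bar{\bm x}$ minimizes the sum of $\phi$ and a quadratic, this holds with $\bm\xi$ the negative gradient of the quadratic at $\bar{\bm x}$ and $c_0$ the norm of its Hessian. If $\phi$ is convex, it holds with $c_0=0$. At the blocks of $\cP^k$, the updates \eqref{eq:VN}, \eqref{eq:V}, \eqref{eq:U} and \eqref{eq:Zexact} therefore give the first four rows of the following table.
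\[
\begin{array}{lll}
\text{function}&\text{slope}&\text{modulus}\\\hline
f_N&-\gamma(\V_N^k-\U_N^{k-1})-\alpha\,\dd\V_N&\gamma+\alpha\\
f_i,\ i<N&-\gamma(\V_i^k-\sigma_i(\U_i^{k-1}))+\rho(\W_{i+1}^k)^\top\bm R_{i+1}&0\\
\psi_i&-\rho(\U_i^k-\W_i^{k-1}\V_{i-1}^{k-1})-\alpha_i\,\dd\U_i&\rho+\alpha\\
h_i,\text{ exact layer}&\tau(\W_i^k-\Z_i^k)-\alpha\,\dd\Z_i&\tau+\alpha\\
h_i,\text{ tree layer}&\tau(\W_i^{k+1}-\Z_i^k)-\mu\G_i^{\mathrm r}&\beta+\mu b
\end{array}
\]
For the last row, apply Lemma~\ref{lem:step} to the \emph{next} compression step, which starts at $\Z_i^k$. It gives $\G_i^{k+1}=\G_i^{\mathrm r}+\G_i^{\mathrm n}$ with $\|\G_i^{\mathrm r}\|^2\le6\kappa\delta_i^{k+1}$. At $\Z_i^k$, the indicator $\chi_{\cM_i}$ has slope $\mu\G_i^{\mathrm n}$ and modulus $\mu b$, while $r_i$ has slope $\nabla r_i(\Z_i^k)$ and modulus $\beta$. By \eqref{eq:Ztree}, these slopes add up to the one in the table.

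\subsection*{Summation}

Add all these inequalities. The constant terms sum to $\cL(\cP^k)$. The total moduli of the blocks $\V_i$, $\U_i$, $\W_i$ and $\Z_i$ are at most
\[
\rho a+\gamma+\alpha,\qquad\gamma\ell^2+\rho+\alpha,\qquad\rho a,\qquad\max\{\tau+\alpha,\beta+\mu b\},
\]
and each of these is at most $c$. This proves \eqref{eq:minorant}, where the linear terms define $\g^k$:
\begin{equation}\label{eq:g}
\begin{aligned}
\g_{\V_i}&=-\gamma\big(\sigma_i(\U_i^k)-\sigma_i(\U_i^{k-1})\big)-(\alpha-\alpha_i)\,\dd\V_i,\\
\g_{\U_i}&=-\rho\,\dd\W_i\V_{i-1}^{k-1}-\rho\,\W_i^k\dd\V_{i-1}-\alpha_i\,\dd\U_i,\\
\g_{\W_i}&=-\rho\,\bm R_i(\dd\V_{i-1})^\top+\rho\,(\W_i^k\dd\V_{i-1})(\V_{i-1}^{k-1})^\top-\tau\,\dd\Z_i,\\
\g_{\Z_i}&=\begin{cases}-\alpha\,\dd\Z_i&\text{for an exact layer},\\ \tau(\W_i^{k+1}-\W_i^k)-\mu\G_i^{\mathrm r}&\text{for a tree layer}.\end{cases}
\end{aligned}
\end{equation}
To obtain the third line, subtract from $-\rho\bm R_i(\V_{i-1}^k)^\top+\tau(\W_i^k-\Z_i^k)$ the optimality condition of \eqref{eq:W},
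\[
\bm0=-\rho(\bm R_i+\W_i^k\dd\V_{i-1})(\V_{i-1}^{k-1})^\top+\tau(\W_i^k-\Z_i^{k-1}).
\]
The vector $\g^k$ does not depend on $I$. Choosing a bounded $I$ with the relevant entries in its interior shows that $\g^k$ is a proximal subgradient.

By \eqref{eq:g} and $\dd\V_0=\bm0$,
\begin{align*}
\|\g_{\V_i}\|^2&\le2\omega^2\big(\ell^2\|\dd\U_i\|^2+\|\dd\V_i\|^2\big),\\
\|\g_{\U_i}\|^2&\le3\omega^2\big(\|\dd\W_i\V_{i-1}^{k-1}\|^2+\|\W_i^k\dd\V_{i-1}\|^2+\|\dd\U_i\|^2\big),\\
\|\g_{\W_i}\|^2&\le3\omega^2\big(a^2\|\dd\V_{i-1}\|^2+\zeta_k^2\|\W_i^k\dd\V_{i-1}\|^2+\|\dd\Z_i\|^2\big).
\end{align*}
Moreover, $\|\g_{\Z_i}\|^2$ is at most $\omega^2\|\dd\Z_i\|^2$ for an exact layer, and at most $2\omega^2(\|\W_i^{k+1}-\W_i^k\|^2+6\kappa\delta_i^{k+1})$ for a tree layer. Summing over $i$ gives
\[
\|\g^k\|^2\le6\omega^2\big[(\ell^2+a^2+\zeta_k^2)E_k^2+\kappa E_{k+1}^2\big].
\]
Lemma~\ref{lem:decrease} now yields \eqref{eq:gbound}. \qed

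\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:relu}}\label{app:main}

The next two lemmas adapt arguments of \citet{attouchbolte} and \citet{abrs} to a subgradient bound that involves several consecutive steps.

\begin{lemma}[Local Convergence]\label{lem:local}
Let $\cL$ have the K\L{} property, and let $\bar\cP\in\operatorname{dom}\cL$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that every run with $\|\cP^0-\bar\cP\|<\varepsilon'$ and $0\le\cL(\cP^k)-\cL(\bar\cP)<\varepsilon'$ for all $k$ stays within distance $\varepsilon$ of $\bar\cP$ and satisfies $\sum_k\sqrt{\Delta_k}<\infty$.
\end{lemma}

\begin{proof}
Shrink $\varepsilon$ so that the closed ball of radius $\varepsilon$ about $\bar\cP$ lies in the neighborhood in \eqref{eq:KL}, and take $\varepsilon'<\min\{1,\eta,\varepsilon\}$. Put $x_k=\cL(\cP^k)-\cL(\bar\cP)$ and $t_k=\sqrt{\Delta_k}$. Suppose that $\cP^0,\dots,\cP^K$ lie in the ball. For $1\le k\le K$, Lemma~\ref{lem:subgradient} gives $\|\g^k\|\le C_1(t_k+t_{k+1})$, where $C_1$ does not depend on the run, on $K$ or on $\varepsilon'$.

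If $t_{k+1}>0$, then $x_k>0$. Concavity and \eqref{eq:KL} give
\[
x_k^{1-\theta}-x_{k+1}^{1-\theta}\ge(1-\theta)x_k^{-\theta}t_{k+1}^2\ge\frac{t_{k+1}^2}{C_2(t_k+t_{k+1})},\qquad C_2=\frac{CC_1}{1-\theta}.
\]
Since $\sqrt{uw}\le u/4+w$ for $u,w\ge0$, we obtain
\[
t_{k+1}\le\tfrac14(t_k+t_{k+1})+C_2\big(x_k^{1-\theta}-x_{k+1}^{1-\theta}\big).
\]
This also holds if $t_{k+1}=0$. Summing over $k\le K$ yields
\[
\sum_{k=1}^{K+1}t_k\le\tfrac32t_1+2C_2x_1^{1-\theta}\le2\sqrt{\varepsilon'}+2C_2(\varepsilon')^{1-\theta}.
\]
By Lemma~\ref{lem:decrease}, $\|\cP^{K+1}-\bar\cP\|\le\varepsilon'+\lambda^{-1/2}\sum_{k\le K+1}t_k$. This is less than $\varepsilon$ if $\varepsilon'$ is small enough, independently of $K$. Induction on $K$ completes the proof.
\end{proof}

\begin{lemma}[Decay Rate]\label{lem:decay}
Let $x_k\downarrow0$ and $0<p<1$, and let $\bar T_k=o(k)$ be nondecreasing positive integers. If $x_k^{1+p}\le C\bar T_k(x_{k-\bar T_k}-x_{k+1})$ for all large $k$, then $x_K=\mathcal O\big((\bar T_K^2/K)^{1/p}\big)$.
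\end{lemma}

\begin{proof}
Take $K$ large with $x_K>0$. Put $T=\bar T_K+1$, $J=\lfloor K/(2T)\rfloor$ and $y_j=x_{K-(J-j)T}$ for $0\le j\le J$. Then $0<y_j\le1$, and monotonicity gives $y_j^{1+p}\le CT(y_{j-1}-y_j)$ for $j\ge1$. If $y_j\ge y_{j-1}/2$, then
\[
y_j^{-p}-y_{j-1}^{-p}\ge p\,y_{j-1}^{-1-p}(y_{j-1}-y_j)\ge\frac{p}{4CT}.
\]
Otherwise $y_j^{-p}-y_{j-1}^{-p}\ge2^p-1$. Summing over $j$ shows that $x_K^{-p}$ is at least a fixed positive multiple of $J/T$, and $J/T\ge K/(4T^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Statement 1} follows from Lemma~\ref{lem:decrease} and $\cL\ge0$. These also give $\sum_k\Delta_k\le\cL_0$ and $\cP^k-\cP^{k-1}\to\bm0$.

\emph{Statement 2.} If $\cL$ is coercive, the iterates are bounded. If all $r_i$ are coercive, the $\Z_i^k$ are bounded. The bounded penalty terms then bound the $\W_i^k$, and successively $\U_1^k,\V_1^k,\dots,\U_N^k,\V_N^k$.

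Now let a subsequence converge to $\cP^*$. Lower semicontinuity gives $\cL(\cP^*)\le\cL^*$. Along the subsequence $\cP^{k-1}$ is bounded as well, so Lemma~\ref{lem:subgradient} applies with one compact interval $I$, and $\g^k\to\bm0$. Taking $\cP=\cP^*$ in \eqref{eq:minorant} gives $\cL(\cP^*)\ge\cL^*$. Hence $\cL(\cP^*)=\cL^*$.

Lemma~\ref{lem:local}, applied from a late index of the subsequence, shows that $\sum_k\sqrt{\Delta_k}<\infty$. So the sequence has finite length and converges to $\cP^*$. Lemma~\ref{lem:subgradient} now holds with constants independent of $k$, and therefore $\sum_k\|\g^k\|<\infty$. Letting $k\to\infty$ in \eqref{eq:minorant}, for $\cP$ near $\cP^*$, proves proximal stationarity.

Put $x_k=\cL(\cP^k)-\cL^*$. For large $k$, \eqref{eq:KL} and \eqref{eq:gbound} give
\[
x_k^{2\theta}\le C^2\|\g^k\|^2\le C'(x_{k-1}-x_{k+1}).
\]
If $\theta=\frac12$, then $x_{k+1}\le\frac{C'}{1+C'}x_{k-1}$. If $\theta>\frac12$, apply Lemma~\ref{lem:decay} with $\bar T_k=1$ and $p=2\theta-1$. In both cases $\|\g^k\|^2=\mathcal O(x_{k-1})$.

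\emph{Statement 3.} Shrink $\varepsilon$ as in the proof of Lemma~\ref{lem:local}, and apply that lemma at $\bar\cP$. By statement~2, the iterates converge to a critical point $\cP^*$ in the ball, with $0\le\cL(\cP^*)-\cL(\bar\cP)<\eta$. A positive difference would contradict \eqref{eq:KL}.

\emph{Statement 4.} Apply Lemma~\ref{lem:subgradient} with $I=\R$. This gives $\g^k\in\partial_c\cL(\cP^k)$, and summing \eqref{eq:gbound} gives \eqref{eq:rate}. The bound on $\zeta$ follows from $\|\V_i^k-\sigma_i(\U_i^k)\|^2\le2\cL_0/\gamma$.

In general, Lemma~\ref{lem:decrease} and the Cauchy--Schwarz inequality give $\zeta_k\le\|\cP^0\|+\sqrt{k\cL_0/\lambda}$. Then \eqref{eq:gbound} implies $\sum_k\|\g^k\|^2/k<\infty$, and the averages tend to zero by Kronecker's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Put $t=K^{-1/2}$. The damped objective has initial value at most $\cL_0'$, so $\sum_{i=1}^{N-1}\|\V_i^k\|^2\le2\cL_0'/t$ for all $k$. Statement~4 of Theorem~\ref{thm:main} applies to it with $\zeta^2\le2\cL_0'/t$, and yields subgradients $\g^k$.

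Subtract the exact expansion of $\frac t2\sum_{i=1}^{N-1}\|\V_i\|^2$ at $\cP^k$ from \eqref{eq:minorant}. The result is the same inequality for the original $\cL$, with modulus larger by $t\le1$. Its linear term $\tilde\g^k$ is obtained by subtracting $t\V_i^k$ from $\g_{\V_i}$ for $i<N$. Hence $\|\tilde\g^k\|^2\le2\|\g^k\|^2+4t\cL_0'$, and the claim follows from \eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem~\ref{thm:batch}}\label{app:batch}

The proof of Lemma~\ref{lem:decrease} is unchanged when some columns are frozen. So $\cL(\cP^k)$ decreases to some $\cL^*$, and coercivity implies boundedness as before. Put $x_k=\cL(\cP^k)-\cL^*$. Below, $k$ is large, and $C$ denotes constants that may depend on the run but not on $k$.

\emph{Subgradients.} Let $t(j)\in(k-T_k,k]$ be the last iteration whose batch contains sample $j$. Column $j$ of each $\U_i$ and $\V_i$ is the same in $\cP^{t(j)}$ and $\cP^k$. The subproblems \eqref{eq:VN}--\eqref{eq:U} separate over columns. So the first three rows of the table in Appendix~\ref{app:subgradient} hold at $\cP^k$, with column $j$ of each slope taken from iteration $t(j)$. The other inequalities of that appendix are unchanged. Adding them gives \eqref{eq:minorant} for a vector $\g^k$, with $I$ and $c$ independent of $k$.

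The blocks $\g_{\W_i}$ and $\g_{\Z_i}$ are still given by \eqref{eq:g}. Column $j$ of $\g_{\V_i}$ or $\g_{\U_i}$ equals the expression in \eqref{eq:g} at iteration $t(j)$, plus the change between $\cP^{t(j)}$ and $\cP^k$ of the corresponding partial gradient of the polynomial $\frac\rho2\sum_l\|\U_l-\W_l\V_{l-1}\|^2$. Since the iterates are bounded,
\[
\|\g^k\|\le C\Big(E_k+E_{k+1}+\max_j\big(E_{t(j)}+\|\cP^k-\cP^{t(j)}\|\big)\Big).
\]
In particular, the $\g^k$ are bounded. Let $\bar T_k$ be the running maximum of the finite values $T_l$, $l\le k$. Then $\bar T_k=k^{o(1)}$. Lemma~\ref{lem:decrease} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:window}
\|\g^k\|^2\le C\bar T_k(x_{k-\bar T_k}-x_{k+1}).
\end{equation}

\emph{Decay of the objective.} Let $\bar\cP$ be an accumulation point. Take $\cP=\bar\cP$ in \eqref{eq:minorant} along a subsequence converging to it. Boundedness of $\g^k$ and lower semicontinuity give $\cL(\bar\cP)=\cL^*$.

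The set of accumulation points is compact. Cover it by finitely many open K\L{} neighborhoods; their union contains all late iterates. Increasing the exponents if necessary, we find $p\in(0,1)$ with $x_k^{1+p}\le C\|\g^k\|^2$ for large $k$. By \eqref{eq:window} and Lemma~\ref{lem:decay}, there is $s>0$ such that $x_k=\mathcal O(k^{-1-2s})$.

\emph{Convergence.} Summing \eqref{eq:window} over $K\le k<2K$ counts each $\Delta_l$ at most $\bar T_{2K}+1$ times. Together with Lemma~\ref{lem:decrease}, this gives
\[
\sum_{k=K}^{2K-1}\big(\|\cP^k-\cP^{k-1}\|^2+\|\g^k\|^2\big)\le C\bar T_{2K}^2\,x_{\lfloor K/2\rfloor}=\mathcal O(K^{-1-s}).
\]
Thus $\|\g^k\|^2=o(1/k)$. By Cauchy--Schwarz, the corresponding sum of norms is $\mathcal O(K^{-s/2})$, which is summable over powers of two. So the sequence has finite length and $\sum_k\|\g^k\|<\infty$. Passing to the limit in \eqref{eq:minorant} proves proximal stationarity.

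\emph{Sampling.} Under random reshuffling, $T_k$ is eventually at most twice the length of an epoch. Under the probabilistic condition, $\Pr(T_k>T)\le n(1-\pi)^T$ for $T\le k$. Taking $T=\lceil2\pi^{-1}\log k\rceil$ and applying the Borel--Cantelli lemma gives $T_k=\mathcal O(\log k)$ almost surely. \qed

\end{document}
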